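# Sharp quasi-polynomial worst-case constants for an inexact adaptive proximal gradient algorithm on convex composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoai, Hao and Yao proposed two inexact adaptive proximal gradient algorithms, NIPG1 and NIPG2, for minimizing $f+g$, where $\nabla f$ is $L$-Lipschitz and $g$ is convex. They proved the same rates for both, valid after an unspecified iteration and with constants depending on the run. We study what these rates cost when they are stated for the best iterate in terms of the initial data. Fix the parameters of the algorithms and let $L\to\infty$. For convex $f$, the worst-case constant in the $O(1/K)$ rate of NIPG1 is $\exp\big((1+o(1))\ln^2L/(2\ln q)\big)$, where $q>1$ is an explicit function of the stepsize and error parameters. For exact steps, and for the error criterion used in their implementation, we determine this constant up to a factor polynomial in $L$. The lower bound uses a piecewise quadratic function of $O(\ln L)$ variables. In contrast, the constant is polynomial in $L$ for NIPG2, and for NIPG1 when $f$ is quadratic. The same separation between quasi-polynomial and polynomial growth holds for the stationarity rate under their Quacavex assumption.

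**Keywords** inexact proximal gradient algorithms · adaptive stepsizes · lower bounds · worst-case complexity

**Mathematics Subject Classification (2010)** 90C25 · 90C26 · 90C60

## 1 Introduction

We consider the problem

$$\min\ F(x):=f(x)+g(x),\qquad x\in\mathbb E,\tag{P}$$

on a finite-dimensional Euclidean space, in the setting of Hoai, Hao and Yao [4].

**Assumption 1** *The function $g$ is proper, closed and convex. The function $f$ is differentiable on a neighborhood of $\operatorname{dom}g$, and $\nabla f$ is $L$-Lipschitz on $\operatorname{dom}g$. The solution set $S^*$ of (P) is nonempty, with optimal value $F_*$.*

**Assumption 2** *The function $f$ is Quacavex: for all $x,y\in\operatorname{dom}g$, the map $\lambda\mapsto\langle\nabla f(x+\lambda(y-x)),y-x\rangle$ is quasiconvex on $[0,1]$.*

Convex functions and quadratic functions satisfy Assumption 2. The two algorithms of [4] differ only in how they measure curvature:

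$$A_1(x,y)=|\langle\nabla f(x)-\nabla f(y),x-y\rangle|,\qquad A_2(x,y)=\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.$$

---

**Algorithm 1.1** NIPG$\ell$, $\ell=1,2$ [4]

**Step 0.** Fix $t_{-1}=t_0>0$, $\theta_1>1$, $\theta_2\ge1$, $0\le\tau<\frac12$, $0<c_1<c_0\le\frac12$, a summable sequence $\gamma_k\ge0$, and $x^0\in\operatorname{dom}g$.

**Step 1.** Find $(\tilde x^k,v^k,\varepsilon_k)$ with $\varepsilon_k\ge0$ and

$$v^k\in t_k\nabla f(x^k)+t_k\partial_{\varepsilon_k}g(\tilde x^k)+\tilde x^k-x^k,\tag{1}$$

$$g(\tilde x^k-v^k)-g(\tilde x^k)-\langle\nabla f(x^k),v^k\rangle+\frac{\theta_1}{t_k}\|v^k\|^2+(1+\theta_2)\varepsilon_k\le\frac{\tau}{t_k}\|x^k-\tilde x^k\|^2.\tag{2}$$

**Step 2.** Stop if $\tilde x^k=x^k$. Otherwise put $x^{k+1}=\tilde x^k-v^k$.

**Step 3.** If $A_\ell(x^k,x^{k+1})>c_0\|x^{k+1}-x^k\|^2/t_k$, put $t_{k+1}=c_1\|x^{k+1}-x^k\|^2/A_\ell(x^k,x^{k+1})$. Otherwise put $t_{k+1}=(1+\gamma_k')t_k$, where $\gamma_k'=\gamma_k$ if $t_k\ge t_{k-1}$, and $\gamma'_k=\min\{\gamma_k,\sqrt{1+t_k/t_{k-1}}-1\}$ if not. Increase $k$ and return to Step 1.

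---

The error criterion extends that of Bello-Cruz et al. [2], and the stepsize rule comes from [5,6]. Theorems 4.1 and 5.1 of [4] give both algorithms a stationarity rate $O(1/\sqrt K)$ and, for convex $f$, a rate $O(1/K)$ in objective value. These estimates start at an index $k_\ell^*$ after which the stepsize never decreases. Their constants involve $x^{k^*_\ell}$, which is not estimated. The experiments in [4] favor NIPG1. We ask whether the rates can be improved to bounds in terms of $L$ and $x^0$, and with which constants.

Bounds from the first iteration are known for other adaptive rules. In the convex case, Malitsky and Mishchenko [9] obtain them from the information in $A_2$, and Latafat et al. [8] from that in both $A_1$ and $A_2$. Nonconvex rules without line search are analyzed in [7,11,13].

Two negative results are close to ours. The reduced stepsize of NIPG1 is a multiple of the long Barzilai–Borwein stepsize [1], and the Barzilai–Borwein method without safeguards can fail to converge on strongly convex functions [3]. Yang et al. [12] showed that gradient descent with prescribed decreasing stepsizes can lose a factor exponential in $L$ on nonconvex problems. NIPG1 converges, and it reduces its stepsize geometrically whenever its test detects an overshoot, so neither result applies to it. We know of no earlier superpolynomial lower bound for such a rule on convex problems.

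For $q>1$ put

$$\Phi_q(u)=\Big(\frac{\sqrt u}{\ln u}\Big)^{\ln u/\ln q}.$$

Our main conclusions concern the best iterate, with all parameters of Algorithm 1.1 fixed and $L\to\infty$.

- For convex $f$ and exact proximal steps, the worst-case constant in the $O(1/K)$ rate of NIPG1 is $\Phi_q(L)L^{O(1)}$ with $q=1/c_1$. For the criterion with $v^k=0$ implemented in [4], the same holds with $q=(1-\frac{\tau}{1+\theta_2})/c_1$.
- For convex $f$ and the full criterion (1)–(2), the logarithm of this constant is asymptotic to $\ln^2L/(2\ln q)$, where $q=\big(1-\tau-\frac{(1-2\tau)^2}{4(\theta_1-\tau)}\big)/c_1$.
- Under Assumptions 1 and 2, the worst-case constant in the stationarity rate of NIPG1 is $\exp(\Theta(\ln^2L))$.
- All these constants are polynomial in $L$ for NIPG2. They are also polynomial for NIPG1 when $f$ is quadratic, as it is in every experiment of [4].

The lower bound is explicit and does not require a poor choice of $t_0$. Example 3.1 starts from $t_0=1/L$.

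Section 2 fixes the notation. Section 3 constructs the hard problems. Section 4 proves upper bounds under Assumption 2, and Section 5 matches the upper and lower bounds in the convex case. Section 6 concludes.

## 2 Preliminaries

Recall that $r\in\partial_\varepsilon g(x)$ means $g(y)\ge g(x)+\langle r,y-x\rangle-\varepsilon$ for all $y$. If Algorithm 1.1 stops, it does so at a stationary point [4, Lemma 4.5], and we continue the sequence as a constant one. We write

$$s^k=x^{k+1}-x^k,\qquad E_k=\frac{\|s^k\|^2}{t_k},\qquad r^k=-\frac{s^k}{t_k}-\nabla f(x^k),\qquad \Delta_k=F(x^k)-F_*,$$

and assume $\Delta_0>0$. Let $\rho_k=A_\ell(x^k,x^{k+1})/E_k$, with $\rho_k=0$ if $s^k=0$. Step $k$ is a *contraction* if $\rho_k>c_0$ and an *expansion* otherwise. At a contraction,

$$t_{k+1}=t_k/\omega_k,\qquad \omega_k:=\rho_k/c_1>c_0/c_1 .$$

**Definition 2.1** Let $0\le\beta<\frac12$. A *$\beta$-run* of NIPG$\ell$ is a sequence $(x^k,t_k)$, with $x^k\in\operatorname{dom}g$, that obeys Step 3 and satisfies

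$$r^k\in\partial_{\beta E_k}g(x^{k+1})\qquad\text{for all }k.\tag{3}$$

We put $a=1-\beta>\frac12$ and $q=a/c_1>1$.

The runs with exact proximal steps are the $0$-runs. The runs with $v^k=0$ for all $k$ are the $\beta_0$-runs, where $\beta_0=\tau/(1+\theta_2)$. The general criterion is handled by the next lemma.

**Lemma 2.1** *Put*

$$\beta_1=\tau+\frac{(1-2\tau)^2}{4(\theta_1-\tau)},\qquad\alpha=\frac{1-2\tau}{2(\theta_1-\tau)}\in(0,1),$$

*and $\varepsilon_k'=\varepsilon_k+g(x^{k+1})-g(\tilde x^k)+\langle r^k,v^k\rangle$, where $x^{k+1}=\tilde x^k-v^k$. Then (1) is equivalent to $r^k\in\partial_{\varepsilon_k}g(\tilde x^k)$, and (2) is equivalent to*

$$t_k(\varepsilon_k'+\theta_2\varepsilon_k)\le\beta_1\|s^k\|^2-(\theta_1-\tau)\|v^k+\alpha s^k\|^2.\tag{4}$$

*Moreover, $0<\beta_1<\frac12$, and every run of Algorithm 1.1 is a $\beta_1$-run.*

*Proof* We have $\tilde x^k-x^k=s^k+v^k$. This gives the first equivalence and turns (2) into

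$$t_k(\varepsilon_k'+\theta_2\varepsilon_k)\le\tau\|s^k+v^k\|^2-\theta_1\|v^k\|^2-\langle s^k,v^k\rangle .$$

Completing the square in $v^k$ gives (4). The inequality defining $r^k\in\partial_{\varepsilon_k}g(\tilde x^k)$ is the same as the one defining $r^k\in\partial_{\varepsilon'_k}g(x^{k+1})$, and (4) yields $\varepsilon_k'\le\beta_1E_k$. Finally, $\theta_1>1$ gives $0<\beta_1<\frac1{4(1-\tau)}<\frac12$. ∎

We now name the constants to be estimated. The residual pairs $(w,\varepsilon)$ used in [4] are summarized by

$$\operatorname{res}(x)=\inf\Big\{\frac{\|w\|^2}{L}+\varepsilon:\ \varepsilon\ge0,\ w\in\nabla f(x)+\partial_\varepsilon g(x)\Big\}.$$

**Definition 2.2** For a given run, let

$$W=\sup_{K\ge1}\frac{K\min_{k\le K}\Delta_k}{L\operatorname{dist}^2(x^0,S^*)+\Delta_0},\qquad U=\sup_{K\ge1}\frac{K\min_{k\le K}\operatorname{res}(x^k)}{\Delta_0},\qquad G=\sup_{k\ge0}\frac{\Delta_k}{\Delta_0}.$$

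Thus $W$ is the best constant in the $O(1/K)$ rate for objective values. Likewise, $U$ governs the rates $\|w\|=O(1/\sqrt K)$ and $\varepsilon=O(1/K)$. The quantity $G$ measures how far the objective can rise.

Throughout,

$$\kappa=Lt_0\prod_{k\ge0}(1+\gamma_k).$$

We assume $Lt_0\ge1$ and $\kappa\ge3$, which can be arranged by enlarging $L$. The letter $C$ denotes positive constants depending only on $c_0,c_1,\beta$.

**Lemma 2.2** *Under Assumption 1, every $\beta$-run satisfies $\rho_k\le Lt_k$ and*

$$c_1\le Lt_k\le\kappa\prod_{\substack{i<k\\ i\text{ a contraction}}}\omega_i^{-1}.\tag{5}$$

*Hence the product of $\omega_i$ over all contractions is at most $\kappa/c_1$, and the number $N$ of contractions is at most $C\ln\kappa$.*

*Proof* The first claim follows from $A_\ell(x^k,x^{k+1})\le L\|s^k\|^2$. A contraction therefore produces a stepsize of at least $c_1/L$. An expansion multiplies the stepsize by a number in $[1,1+\gamma_k]$. This proves (5). The bound on $N$ follows from $\omega_i>c_0/c_1$. ∎

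## 3 Convex problems on which NIPG1 is slow

The quantity $A_1$ ignores the part of a gradient difference that is orthogonal to the step. We arrange for each step to end at a point where the gradient is large and almost orthogonal to that step. The stepsize then decreases only by a factor close to $q$, while the squared distance to the solution grows by a factor of order $Lt_k/\ln\kappa$.

The coordinates become active one at a time, as in Nesterov's chain function [10]. The idea of following an overshoot by a long, nearly flat region also appears in [12].

Fix $\beta\in[0,\frac12)$ and integers $m\ge0$, $n\ge1$ such that

$$Lt_0\prod_{k<m}(1+\gamma_k)\ge\frac{24\,q^{n-1}}{c_1}.\tag{6}$$

Put

$$\Gamma_n=\Big(\frac{c_1}{3n}\Big)^nq^{n(n-1)/2}.$$

Multiplying $f$, $g$ and $L$ by a positive number and dividing the stepsizes by it preserves the iterates, $\kappa$, $W$ and $U$. We therefore carry out the construction with $L=4$.

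For $k\le m$ write $t_k=t_0\prod_{i<k}(1+\gamma_i)$; Lemma 3.1 confirms that these are the actual stepsizes. For $1\le j\le n$ set

$$\bar t_j=c_1t_mq^{1-j},\qquad b_j=\Big(\frac{q^{j-1}}{2nt_m}\Big)^{1/2}.$$

By (6),

$$t_m\ge12,\qquad\bar t_j\ge6q^{n-j},\qquad \bar t_jb_j^2=\frac{c_1}{2n},\qquad b_j^2\le\frac1{24n}.\tag{7}$$

For $\sigma>0$ let $H_\sigma(u)=\int_0^u\min\{\xi_+,\sigma\}\,d\xi$, where $\xi_+=\max\{\xi,0\}$. On $\mathbb R^{n+1}$, with standard basis $e_0,\dots,e_n$, define

$$f(x)=H_1(-x_0)+\frac12\sum_{j=1}^n(b_jx_{j-1}-x_j)_+^2+H_\sigma(x_n).\tag{8}$$

Let $g$ be the indicator function of $\{x:x_1,\dots,x_n\ge0\}$. When $\beta=0$, the argument also works with $g=0$.

The function $f$ is convex. The matrix with rows $b_je_{j-1}-e_j$ has norm at most $3/2$. The first and last terms of (8) have $1$-Lipschitz derivatives and involve different coordinates. Hence $\nabla f$ is $4$-Lipschitz. Also $f\ge0$, and $f(x)=0$ forces $x_0\ge0$, $x_j\ge b_jx_{j-1}$ for all $j$, and $x_n\le0$. Thus $x^*=0$ is the unique solution and $F_*=0$.

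We start from

$$x^0=-\Big(1+\sum_{k<m}t_k\Big)e_0 .$$

**Lemma 3.1** *There are positive numbers $T_0,\dots,T_n$ and a $\beta$-run of NIPG1 with the following properties. The numbers $T_j$ and the points $x^0,\dots,x^{m+n+1}$ do not depend on $\sigma$.*

*(i) $\nabla f(x^k)=-e_0$ for $k\le m$, and $T_0=t_m-1$.*

*(ii) For $1\le j\le n$, with $h_j=b_jT_{j-1}$,*

$$\nabla f(x^{m+j})=h_j(b_je_{j-1}-e_j),\qquad \frac{T_j^2}{T_{j-1}^2}\ge\frac{c_1q^{n-j}}{3n}.\tag{9}$$

*In particular, $T_n^2\ge\Gamma_nT_0^2$.*

*(iii) The last coordinate of $x^{m+n+1}$ is $T_n$. If $\sigma\le T_n/2$ and $0\le i\le2T_n/(\kappa\sigma)$, then $x^{m+n+1+i}$ has last coordinate at least $T_n/2$, and the gradient of $f$ there is $\sigma e_n$.*

*Proof* (i) On the ray $\{ue_0:u\le-1\}$ the gradient is $-e_0$. Take exact steps. The first $m$ of them have $A_1=0$, so they are expansions with $\gamma_k'=\gamma_k$, and they lead to $x^m=-e_0$. One more exact step gives $x^{m+1}=T_0e_0$, with

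$$\rho_m=1+b_1^2T_0\in[1,1+1/n].$$

This step is a contraction, so $t_{m+1}=\bar t_1/\rho_m$.

(ii) Define recursively $T_j=t_{m+j}h_j/a$. We prove by induction that, for $1\le j\le n+1$, the point $x=x^{m+j}$ satisfies

$$x_{j-1}=T_{j-1},\qquad x_i\in[T_i/2,T_i]\ \ (i<j),\qquad x_i=0\ \ (i\ge j),\tag{10}$$

and that, for $1\le j\le n$,

$$(1+1/n)^{-j}\,\bar t_j\le t_{m+j}\le\bar t_j .\tag{11}$$

Part (i) gives the case $j=1$.

By (7), inequality (11) at an index $i$ implies $t_{m+i}\ge\bar t_i/3\ge2$, and hence $T_i\ge2b_iT_{i-1}$. Consequently,

$$x_{i-1}\le T_{i-1}\ \text{ and }\ x_i\ge T_i/2\quad\Longrightarrow\quad b_ix_{i-1}-x_i\le0.\tag{12}$$

Suppose that (10) and (11) hold up to an index $j\le n$. Write $k=m+j$ and $t=t_k$. By (10) and (12), only the $j$th square in (8) contributes to $\nabla f(x^k)$. This is the gradient formula in (9).

Take the step

$$s^k=th_j\Big(\frac{e_j}{a}-b_je_{j-1}\Big)=T_j(e_j-ab_je_{j-1}).$$

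It sets coordinate $j$ to $T_j$ and multiplies coordinate $j-1$ by $1-tb_j^2\in[\frac12,1]$. Thus (10) holds for $j+1$, and $x^{k+1}$ is feasible. Moreover, $r^k=-(\beta/a)h_je_j$, so every feasible $y$ satisfies

$$\langle r^k,y-x^{k+1}\rangle\le\frac\beta ah_jT_j=\frac{\beta T_j^2}{t}\le\beta E_k .\tag{13}$$

This verifies (3).

If $j<n$, then (10) and (12) give $\nabla f(x^{k+1})=b_{j+1}T_j(b_{j+1}e_j-e_{j+1})$. Therefore

$$\rho_k=\frac{a+a^2b_j^2+tb_{j+1}^2}{1+a^2b_j^2}.$$

By (7) and (11), $tb_{j+1}^2\le qc_1/(2n)=a/(2n)$ and $a^2b_j^2\le a/(2n)$. Hence $a\le\rho_k\le a(1+1/n)$. Since $a>c_0$, the step is a contraction with $q\le\omega_k\le q(1+1/n)$. This proves (11) for $j+1$ and completes the induction.

Finally,

$$\frac{T_j^2}{T_{j-1}^2}\ge t_{m+j}^2b_j^2\ge\frac{\bar t_j}9\cdot\frac{c_1}{2n}\ge\frac{c_1q^{n-j}}{3n}.$$

(iii) The first claim is part of (10). From $x^{m+n+1}$ on, take exact steps. While the last coordinate is at least $T_n/2\ge\sigma$, relation (12) shows that the gradient is $\sigma e_n$. Each such step changes only the last coordinate, and lowers it by at most $\sigma t_k\le\sigma\kappa/4$. The claim follows. ∎

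**Theorem 3.1** *Let $0\le\beta<\frac12$ and let $m,n$ satisfy (6). Each of the following holds for some convex problem on $\mathbb R^{n+1}$ satisfying Assumption 1, with a unique solution $x^*$, and some $\beta$-run of NIPG1. If $\beta=0$, one can take $g=0$.*

*(i)*
$$\|x^{m+n+1}-x^*\|\ge\frac{\sqrt{\Gamma_n}}{2(m+1)}\|x^0-x^*\|\qquad\text{and}\qquad W\ge\frac{\Gamma_n}{40\kappa(m+1)^2}.$$

*(ii) Provided that $\Gamma_n\ge1$,*
$$U\ge\frac{\sqrt{\Gamma_n}}{4\kappa(m+1)}.$$

*Proof* We use Lemma 3.1, with $L=4$. Note that

$$\max\{1,\Delta_0\}\le\|x^0\|\le(m+1)t_m\le2(m+1)T_0.\tag{14}$$

(i) The first estimate follows from $\|x^{m+n+1}\|\ge T_n$. For the second, take a large integer $K$ and $\sigma=2T_n/(\kappa K)\le T_n/2$. By Lemma 3.1(iii),

$$\Delta_k\ge H_\sigma(T_n/2)\ge\frac{\sigma T_n}4=\frac{T_n^2}{2\kappa K}\qquad(m+n<k\le K).$$

The values $\Delta_0,\dots,\Delta_{m+n}$ are positive and independent of $\sigma$, so they satisfy the same bound once $K$ is large enough. By (14), the denominator in the definition of $W$ is at most $5\|x^0\|^2\le20(m+1)^2T_0^2$. Now use $T_n^2\ge\Gamma_nT_0^2$.

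(ii) The lower bounds for the ratios in (9) decrease with $j$ and have product $\Gamma_n\ge1$. All their partial products are therefore at least $1$, so $T_j\ge T_0\ge2$ for every $j$. The inequality $\Gamma_n\ge1$ also gives $q^{(n-1)/2}\ge6n$, and then (6) gives $t_m\ge8n$. Hence

$$h_j^2\ge b_1^2T_0^2\ge\frac{t_m}{8n}\ge1 .$$

Take $\sigma=1$ and $K=\lceil2T_n/\kappa\rceil$. By Lemma 3.1, for each $k\le K$ there is a vector $d\in\{e_0,\dots,e_n,-e_n\}$ such that $x^k+d$ is feasible and $\langle\nabla f(x^k),d\rangle\le-1$.

If $w\in\nabla f(x^k)+\partial_\varepsilon g(x^k)$, testing at $x^k+d$ gives $\|w\|+\varepsilon\ge1$. This implies $\|w\|^2/4+\varepsilon\ge1/4$. Thus $U\ge K/(4\Delta_0)$, and (14) finishes the proof. ∎

**Example 3.1** The experiments in [4] use $c_0=0.5$, $c_1=0.49$ and $\gamma_k=0.5(\ln(k+1))^{5.7}/(k+1)^{1.1}$. Take these values, exact steps, $g=0$ and $t_0=1/L$. The sequence $\gamma_k$ increases for $k\le30$, and $\gamma_4>1$, $\gamma_9>4$, $\gamma_{19}>9$. Therefore

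$$\prod_{k<30}(1+\gamma_k)>2^5\,5^{10}\,10^{11}>3\cdot10^{19}>24\cdot0.49^{-58}.$$

So (6) holds with $m=30$ and $n=58$, and $\Gamma_{58}>10^{364}$. On a smooth convex function of $59$ variables, $89$ iterations of NIPG1 thus multiply the distance to the unique minimizer by more than $10^{180}$.

For $\beta\le\beta_0$, the runs above are runs of Algorithm 1.1 with $v^k=0$. With additional variables, the vector $v^k$ makes every $\beta<\beta_1$ available.

**Proposition 3.1** *Let $0<\beta<\beta_1$, let $m,n$ satisfy (6), and put $M=\sqrt{\theta_1/(\beta_1-\beta)}$ and $\Lambda=(M+2)^2/4$. There are a convex problem on $\mathbb R^{2n+1}$, satisfying Assumption 1 with Lipschitz constant $\Lambda L$, and a run of NIPG1 obeying (1)–(2), such that*

$$W\ge\frac{\Gamma_n}{40\Lambda\kappa(m+1)^2}.$$

*Here $W$ is computed with $\Lambda L$, and $\kappa$ with $L$.*

*Proof* Again let $L=4$, and take $K$ and $\sigma$ from the proof of Theorem 3.1(i). Add coordinates $x_1',\dots,x_n'$, with basis vectors $e_1',\dots,e'_n$. Replace the $j$th square in (8) by $(b_jx_{j-1}-x_j+Mx_j')_+^2$, and let $g$ be the indicator function of

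$$\{(x,x'):\ (\beta/a)x_j+Mx'_j\ge0,\ \ 1\le j\le n\}.$$

The new gradient has Lipschitz constant at most $1+(M+\frac32)^2\le4\Lambda$, and the origin is still a solution.

We check that the points $(x^k,0)$, $k\le K$, begin a run of Algorithm 1.1; it can then be continued with exact steps. The steps have no primed components, so the values of $A_1$ and the stepsizes are unchanged. For $k\notin\{m+1,\dots,m+n\}$ the primed part of the gradient vanishes, and the step remains exact.

For $k=m+j$ with $1\le j\le n$, we now have $r^k=-h_j\big((\beta/a)e_j+Me_j'\big)$. Choose

$$\varepsilon_k=0,\qquad v^k=-\alpha s^k-\xi e_j',\qquad \xi=\frac{\beta(1-\alpha)T_j}{aM}\le\frac{\|s^k\|}M .$$

The point $\tilde x^k=x^k+(1-\alpha)s^k-\xi e_j'$ is feasible, and the $j$th constraint is active there. Hence $r^k\in\partial g(\tilde x^k)$ and $\langle r^k,\tilde x^k\rangle=0$. As in (13),

$$t_k\varepsilon_k'=-t_k\langle r^k,x^{k+1}\rangle=\beta T_j^2\le\beta\|s^k\|^2\le\beta_1\|s^k\|^2-(\theta_1-\tau)\xi^2 .$$

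This is (4), so (1)–(2) hold by Lemma 2.1. The objective values are unchanged, and the denominator of $W$ grows by at most the factor $\Lambda$. ∎

## 4 Upper bounds for the nonconvex case of (P)

In this section Assumptions 1 and 2 hold, and we consider an arbitrary $\beta$-run. We first estimate one step, then bound $G$, and finally deduce the rate.

**Lemma 4.1** *For every $k$, with $\mu=Lt_k$,*

$$\Delta_{k+1}\le\Delta_k+(\rho_k-a)E_k,\tag{15}$$

$$E_k\le\frac2a\max\Big\{1,\frac\mu a\Big\}\Delta_k\le8\kappa\Delta_k.\tag{16}$$

*If $f$ is quadratic, then (15) holds with $\rho_k/2$ in place of $\rho_k$, and (16) holds with $\mu=\rho_k$.*

*Proof* Testing (3) at $x^k$ gives

$$g(x^{k+1})-g(x^k)+\langle\nabla f(x^k),s^k\rangle\le-aE_k.\tag{17}$$

As in [4, Lemma 4.6], quasiconvexity bounds $\langle\nabla f(x^k+\lambda s^k)-\nabla f(x^k),s^k\rangle$ on $[0,1]$ by the larger of its endpoint values, hence by $A_1(x^k,x^{k+1})\le\rho_kE_k$. Integrating in $\lambda$ and adding (17) proves (15).

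Convexity of $g$, the Lipschitz condition and (17) give

$$0\le F(x^k+\lambda s^k)-F_*\le\Delta_k-\lambda aE_k+\tfrac12\lambda^2\mu E_k\qquad(0\le\lambda\le1).$$

The choice $\lambda=a/\max\{a,\mu\}$ proves (16). For quadratic $f$, the last display holds with $\mu=\rho_k$. This gives both refinements, the first by taking $\lambda=1$. ∎

**Lemma 4.2** *For NIPG1, $G\le\kappa^C\Phi_q(\kappa)$.*

*Proof* Let $I=\{k:\rho_k>a\}$. These steps are contractions, so $|I|\le N\le C\ln\kappa$. By (15), the objective does not increase at any other step.

For $k\in I$ write $\rho_k=a(1+\delta_k)$. Then $\omega_k=q(1+\delta_k)$, $Lt_k>a$ and $0<\delta_k\le2\kappa$. Lemma 4.1 gives $\Delta_{k+1}\le(1+4\delta_kLt_k)\Delta_k$. Hence

$$G\le\prod_{k\in I}(1+4\delta_kLt_k)=\sum_{J\subseteq I}\ \prod_{k\in J}4\delta_kLt_k .$$

There are at most $2^N\le\kappa^C$ terms, so it suffices to bound each by $\kappa^C\Phi_q(\kappa)$. The empty set contributes $1\le\Phi_q(\kappa)$.

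Let $J=\{k_1<\dots<k_p\}$ with $p\ge1$. By (5),

$$Lt_{k_i}\le\kappa q^{1-i}\prod_{l<i}(1+\delta_{k_l})^{-1}.$$

Since $(1+\delta)^j\ge j\delta$ for $j\ge1$, and $p\le C\ln\kappa$, we obtain

$$\begin{aligned}\prod_{k\in J}4\delta_kLt_k&\le(4\kappa)^pq^{-p(p-1)/2}\prod_{i=1}^p\frac{\delta_{k_i}}{(1+\delta_{k_i})^{p-i}}\\&\le(4\kappa)^pq^{-p(p-1)/2}\,\frac{2\kappa}{(p-1)!}\ \le\ \kappa^C\,\frac{\kappa^pq^{-p^2/2}}{p!}.\end{aligned}$$

Put $u=\ln\kappa/\ln q-p$. Using $(\ln\kappa)^p/p!\le\kappa$ and then maximizing over $u\in\mathbb R$,

$$\frac{\kappa^pq^{-p^2/2}}{p!}\le\kappa\,\Phi_q(\kappa)\,(\ln\kappa)^uq^{-u^2/2}\le\kappa\,\Phi_q(\kappa)\exp\Big(\frac{(\ln\ln\kappa)^2}{2\ln q}\Big).$$

Since $(\ln\ln\kappa)^2\le\ln\kappa$ for $\kappa\ge3$, the right side is at most $\kappa^C\Phi_q(\kappa)$. ∎

For the remaining estimates, note that by (3),

$$w^k:=\nabla f(x^{k+1})-\nabla f(x^k)-\frac{s^k}{t_k}\in\nabla f(x^{k+1})+\partial_{\beta E_k}g(x^{k+1}).\tag{18}$$

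**Lemma 4.3** *(i) For NIPG1 with a quadratic, possibly indefinite, function $f$, we have $G\le(\kappa/c_1)^2$.*

*(ii) For NIPG2, $G\le\kappa^C$.*

*Proof* (i) By Lemma 4.1, the objective can increase only if $\rho_k>2a$. In that case

$$\Delta_{k+1}\le\Big(1+\Big(\frac{\rho_k}2-a\Big)\frac{2\rho_k}{a^2}\Big)\Delta_k=\Big(\frac{\rho_k}a-1\Big)^2\Delta_k\le\omega_k^2\Delta_k .$$

Apply Lemma 2.2.

(ii) As in [9], we bound each step by the preceding one. Test (3) for index $k$ at $x^{k+2}$, test it for index $k+1$ at $x^{k+1}$, and add. This gives

$$\langle r^k-r^{k+1},s^{k+1}\rangle\le\beta(E_k+E_{k+1}).$$

Since $r^k-r^{k+1}=w^k+s^{k+1}/t_{k+1}$, it follows that

$$aE_{k+1}\le\beta E_k+\|w^k\|\,\|s^{k+1}\|\le\beta E_k+t_{k+1}\|w^k\|^2+\tfrac14E_{k+1}.$$

For $\ell=2$ we have $\|w^k\|\le(1+\rho_k)\|s^k\|/t_k$. This is the estimate that is unavailable for $\ell=1$. It yields

$$E_{k+1}\le\Big(2+4\frac{t_{k+1}}{t_k}(1+\rho_k)^2\Big)E_k .$$

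Thus $E_{k+1}\le11(1+\gamma_k)E_k$ at an expansion. At a contraction $1+\rho_k\le\frac32\omega_k$, so $E_{k+1}\le11\omega_kE_k$.

Let $\zeta=(a-c_0)/11$ and $\Psi_k=\Delta_k+\zeta E_k$. At an expansion, (15) gives

$$\Psi_{k+1}\le(1+\gamma_k)\big(\Delta_{k+1}+(a-c_0)E_k\big)\le(1+\gamma_k)\Psi_k .$$

At a contraction it gives

$$\Psi_{k+1}\le\Delta_k+(1+11\zeta)\omega_kE_k\le(11+1/\zeta)\,\omega_k\Psi_k .$$

We have $\prod_k(1+\gamma_k)\le\kappa$, and $\Psi_0\le(1+8\kappa)\Delta_0$ by (16). Lemma 2.2 now shows that

$$\Delta_k\le\Psi_k\le\kappa\,(11+1/\zeta)^N\,\frac\kappa{c_1}\,(1+8\kappa)\Delta_0\le\kappa^C\Delta_0.\qquad∎$$

**Theorem 4.1** *Under Assumptions 1 and 2, every $\beta$-run satisfies*

$$\sum_{k\ge0}E_k\le\kappa^CG\Delta_0\qquad\text{and}\qquad U\le\kappa^CG.\tag{19}$$

*In particular, $U\le\kappa^C\Phi_q(\kappa)$ for NIPG1. For NIPG2, and for NIPG1 with quadratic $f$, we have $U\le\kappa^C$.*

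*Proof* The expansions form at most $N+1$ blocks of consecutive steps. On each block, (15) gives $(a-c_0)E_k\le\Delta_k-\Delta_{k+1}$. Using (16) for the contractions, we get

$$\sum_kE_k\le\Big(\frac{N+1}{a-c_0}+8\kappa N\Big)G\Delta_0\le\kappa^CG\Delta_0 .$$

By (18) and (5),

$$\operatorname{res}(x^{k+1})\le\Big(\frac{(1+Lt_k)^2}{Lt_k}+\beta\Big)E_k\le\kappa^CE_k.\tag{20}$$

Summing over $k<K$ proves the bound on $U$. The last assertions follow from Lemmas 4.2 and 4.3. ∎

## 5 The worst-case constants for the convex case of (P)

We now assume that $f$ is convex, so Assumption 2 holds and Section 4 applies.

**Lemma 5.1** *Under Assumption 1 with $f$ convex, every $\beta$-run satisfies $W\le\kappa^CG$ and $U\le\kappa^C\sqrt G$.*

*Proof* Let $y\in\operatorname{dom}g$. Convexity and the Lipschitz condition give

$$f(x^{k+1})-f(y)\le\langle\nabla f(x^k),x^{k+1}-y\rangle+\tfrac L2\|s^k\|^2,$$

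and (3) gives $g(x^{k+1})-g(y)\le\langle r^k,x^{k+1}-y\rangle+\beta E_k$. Add these inequalities, multiply by $2t_k$, and use $2\beta<1$ and $Lt_k\le\kappa$. We obtain

$$2t_k\big(F(x^{k+1})-F(y)\big)\le\|x^k-y\|^2-\|x^{k+1}-y\|^2+\frac{\kappa^2}LE_k .$$

Summing and using (19),

$$2\sum_{k<K}Lt_k\big(F(x^{k+1})-F(y)\big)\le L\|x^0-y\|^2+\kappa^CG\Delta_0.\tag{21}$$

Take for $y$ the solution nearest to $x^0$. Since $Lt_k\ge c_1$ and $G\ge1$, we get $W\le\kappa^CG$.

For the second claim, write $R_K=K\min_{k\le K}\operatorname{res}(x^k)/\Delta_0$. By (16) and (20) with $k=0$, we have $R_K\le\kappa^CK$. This suffices when $K<4(N+1)$.

Otherwise let $p=\lfloor K/(4N+4)\rfloor\ge K/(8N+8)$. At least $K/2$ of the first $K$ steps are expansions, and they form at most $N+1$ blocks. So some $2p$ consecutive steps $i,\dots,i+2p-1$ among them are expansions. The objective does not increase during these steps. Hence (21) with $y=x^0$ gives

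$$2c_1p\,\Delta_{i+p}\le2\sum_{k<K}Lt_k\Delta_{k+1}\le2\kappa K\Delta_0+\kappa^CG\Delta_0 .$$

By (15), one of the steps $k\in\{i+p,\dots,i+2p-1\}$ has $E_k\le\Delta_{i+p}/((a-c_0)p)$. With (20), this yields $R_K\le\kappa^C(1+G/K)$. The claim follows from $\min\{K,1+G/K\}\le2\sqrt G$. ∎

In the main theorem, $L^{O(1)}$ denotes a factor between $L^{-c}$ and $L^c$, where $c$ does not depend on $L$.

**Theorem 5.1** *Fix $\beta\in[0,\frac12)$ and all parameters of Algorithm 1.1, including $t_0$ and $\{\gamma_k\}$. Take suprema over all dimensions, all problems satisfying Assumption 1 with $f$ convex, and all starting points. As $L\to\infty$, the following hold.*

*(i) Over the $\beta$-runs of NIPG1, with $q=(1-\beta)/c_1$,*

$$\sup W=\Phi_q(L)\,L^{O(1)},\qquad\sup U=\sqrt{\Phi_q(L)}\;L^{O(1)} .$$

*This covers exact steps ($\beta=0$) and the criterion with $v^k=0$ ($\beta=\beta_0$).*

*(ii) Over all runs of NIPG1 obeying (1)–(2),*

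$$\frac{\ln\sup W}{\ln^2L}\longrightarrow\frac1{2\ln\big((1-\beta_1)/c_1\big)} .$$

*(iii) Over all runs of NIPG2, and over all runs of NIPG1 with quadratic $f$, both $\sup W$ and $\sup U$ are bounded by a polynomial in $L$.*

*The lower bounds in (i) and (ii) need only dimension $O(\ln L)$.*

*Proof* Here $\kappa$ is a fixed multiple of $L$, so $\Phi_q(\kappa)=\Phi_q(L)L^{O(1)}$. The upper bounds in all three parts then follow from Lemmas 2.1, 4.2, 4.3 and 5.1.

For the lower bounds in (i), take $m=0$ and the largest $n$ satisfying (6). Then $n=\ln L/\ln q+O(1)$, and

$$\ln\Gamma_n=\frac{n^2}2\ln q-n\ln n+O(n)=\ln\Phi_q(L)+O(\ln L).$$

In particular $\Gamma_n\ge1$ for large $L$, and Theorem 3.1 gives both bounds.

For (ii), take any $\beta\in(0,\beta_1)$ and apply Proposition 3.1 in the same way, with $L/\Lambda$ in place of $L$. Since $\Lambda$ does not depend on $L$,

$$\liminf_{L\to\infty}\frac{\ln\sup W}{\ln^2L}\ge\frac1{2\ln((1-\beta)/c_1)} .$$

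Letting $\beta\uparrow\beta_1$ completes the proof. ∎

**Remark 5.1** (i) No admissible choice of fixed parameters gives NIPG1 a polynomial constant. Moreover, $\beta_1\ge\tau$, so the limit in Theorem 5.1(ii) tends to infinity as $\tau$ and $c_1$ both approach $\frac12$, the boundary of the range allowed in [4].

(ii) Over the whole Quacavex class, Theorems 3.1 and 4.1 place the worst value of $U$ for $\beta$-runs of NIPG1 between $\sqrt{\Phi_q(L)}$ and $\Phi_q(L)$, up to polynomial factors. It is therefore $\exp(\Theta(\ln^2L))$, and by Lemma 2.1 the same holds for the full criterion. We have not determined the leading coefficient for this larger class.

## 6 Conclusions

The rates of [4] can be stated for the best iterate in terms of the initial data, without the index $k^*_\ell$. For NIPG2 the price is a factor polynomial in $L$. For NIPG1 it is $\exp(\Theta(\ln^2L))$, and this is unavoidable even for smooth convex problems with exact steps. In the convex case we found the exact leading coefficient and its dependence on the relative error parameters. The superpolynomial factor disappears when $f$ is quadratic, so tests with quadratic smooth terms cannot reveal it. The gap in Remark 5.1(ii), the best polynomial exponent for NIPG2, and the behavior of NIPG1 in a fixed dimension remain open.
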